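# PATH LAW MATCHING AT LARGE DEPTH: OPTIMAL WEIGHTS FOR THE KOLMOGOROV LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Kolmogorov loss compares two activation path laws by averaging squared maximum mean discrepancies over contiguous groups of layers. At fixed depth, every weighting that includes the full trajectory identifies the law. We ask which weightings stay informative as the depth grows. For Gaussian state space models and finite Markov chains with $n$ layers, we find the smallest loss compatible with a prescribed transport error per layer. It has order $1/n$ for full trajectory matching, $(\log n)/n$ for uniform weights, and $1/\log n$ for weights inversely proportional to group length. No fixed weights improve on $1/\log n$. Maximizing over partitions of the layers removes the dependence on depth entirely, at the same order of computational cost. None of these results assumes stationarity, mixing, or contractive layers.

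## 1 INTRODUCTION

Distributional activation steering fits an intervention by bringing steered activations close in law to reference activations. Anonymous (2027) observes that layer marginals leave the law of the trajectory undetermined, and introduces the Kolmogorov loss to match that law. The loss is a weighted average of squared maximum mean discrepancies (MMD; Gretton et al., 2012), one for each contiguous group of layers.

Existing theory does not say how to choose the weights. Theorem 4.3 of that paper shows that the loss detects weak convergence whenever the full trajectory has positive weight. It holds at a fixed depth and treats all such weightings alike. The paper's ablation compares four schemes empirically: marginal, full trajectory, uniform, and "short" weights inversely proportional to group length. For finite Markov chains, subadditivity over adjacent pairs (Daskalakis & Pan, 2017; Ding et al., 2021) gives a quantitative guarantee, but only once the loss is of order $n^{-2}$. *How small must the loss be to certify a given accuracy per layer, and which weights make this easiest?*

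We answer this question for two classes of path laws that carry a state of bounded size between layers. There are three contributions.

1. **Sharp thresholds.** We determine the dependence on depth for all four schemes and for a family of power weights. Short weights have the best order among all fixed weights, including weights on noncontiguous groups.
2. **A loss that is uniform in depth.** Selecting the worst partition into contiguous groups gives a threshold independent of $n$. Its dependence on the accuracy is optimal up to logarithms.
3. **A structural inequality.** Both results follow from a bound on transport error that uses, on average over layers, a number of scales independent of the depth.

Appendix B discusses related work and the origins of the techniques.

## 2 A THRESHOLD FOR PATH LAW MATCHING

### 2.1 Group losses and trajectory error

Index the layers by $0,\dots,n-1$, with $n\ge2$. Let $P$ and $Q$ be the laws of reference and steered trajectories $X,Y\in(\mathbb R^d)^n$, after division by the layer scales. For a nonempty set $I$ of layers, we use the length normalized kernel implemented by Anonymous (2027, Eq. 6):

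$$K_I(z,z')=\exp\Big(-\frac1{2|I|}\sum_{\ell\in I}\|z_\ell-z'_\ell\|^2\Big),\qquad \mathcal L_I=\mathrm{MMD}^2_{K_I}(P,Q).$$

For nonnegative weights summing to one, put $\mathcal L_w=\sum_Iw_I\mathcal L_I$. This is the Kolmogorov loss when the groups are contiguous. We measure accuracy by the transport cost per layer,

$$\mathcal W(P,Q)=\inf_{\text{couplings}}\frac1n\sum_\ell\mathbb E\|X_\ell-Y_\ell\|^2 .$$

### 2.2 Path laws with bounded memory

Fix $D\ge3$. Throughout, $\mathcal C$ is either of the following classes.

- **Gaussian class.** Here $X_\ell=m_\ell+B_\ell Z_\ell$ and $Z_{\ell+1}=A_\ell Z_\ell+\zeta_\ell\in\mathbb R^D$, where $Z_0,\zeta_0,\zeta_1,\dots$ are independent centered Gaussians. All parameters are arbitrary, subject to $\mathbb E\|X_\ell\|^2\le1$.
- **Markov class.** Here $X$ is an arbitrary inhomogeneous Markov chain on the standard basis vectors of $\mathbb R^D$.

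The first class covers noisy linear networks under affine steering, whether cached or applied in the forward pass. It allows partial recording of the state, so $X$ need not be Markov. The second covers the denoising model of Anonymous (2027, Appendix H.1) with a fixed prompt and finitely many one-hot states.

**Definition 2.1 (Threshold).** Set
$$\tau_w(\varepsilon)=\inf\{\mathcal L_w(P,Q):P,Q\in\mathcal C,\ \mathcal W(P,Q)\ge\varepsilon\}.$$

A loss below $\tau_w(\varepsilon)$ certifies error below $\varepsilon$, so larger thresholds are better. The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 3 FROM GROUP LOSSES TO A PARTITION LOSS

### 3.1 What a group loss measures

In the Gaussian class, let $G$ be the difference of the two trajectory covariance matrices, with blocks $G_{st}$. Let $b_t=\mathbb EX_t-\mathbb EY_t$, and put
$$\delta(s,t)^2=\|G_{st}\|_F^2+\|b_s\|^2+\|b_t\|^2 .$$
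In the Markov class, let $\delta(s,t)$ be the Euclidean distance between the probability vectors of $(X_s,X_t)$ and $(Y_s,Y_t)$. In both cases, define
$$\Delta_I^2=\frac1{|I|^2}\sum_{s,t\in I}\delta(s,t)^2 .$$

**Lemma 3.1.** *For $P,Q\in\mathcal C$ and every $I$, we have $\mathcal L_I\ge c\Delta_I^2$. If all layer marginals agree, then also $\mathcal L_I\le CD^2\Delta_I^2$.*

### 3.2 Dyadic weights and the partition loss

Identify layer $\ell$ with $[\ell,\ell+1)$, and choose $j_*$ with $2n\le2^{j_*}<4n$. Let $\mathcal J$ consist of the intervals $[k2^j,(k+1)2^j)$ that meet $[0,n)$, with *level* $0\le j\le j_*$. Write $aJ$ for the concentric dilation of $J$ by $a$, and put $I_J=5J\cap[0,n)$. This is a contiguous group satisfying
$$|J|/4\le|I_J|\le5|J|.\tag{1}$$
The *dyadic weights* $w^*$ assign mass proportional to $|J|$ to each $I_J$. They use $O(n)$ groups.

The *partition loss* is
$$\mathcal L_{\max}=\max_\pi\sum_{I\in\pi}\frac{|I|}n\mathcal L_I,$$
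where $\pi$ ranges over partitions into contiguous groups. It is a Kolmogorov loss whose weights depend on the laws being compared. It equals $V(n)$ in the recursion
$$V(0)=0,\qquad V(b)=\max_{0\le a<b}\Big\{V(a)+\frac{b-a}n\mathcal L_{[a,b)}\Big\}.$$
Given the group losses, this takes $O(n^2)$ operations, as does their weighted sum.

## 4 THEORETICAL ANALYSIS

Each layer belongs to about $\log_2n$ dyadic intervals. The first theorem shows that most of them can be discarded.

**Theorem 4.1 (Boundedly many scales control transport).** *Let $P,Q\in\mathcal C$ and $0<\varepsilon<1$, and put $M=CD\log(D/\varepsilon)$. There is a family $\mathcal A\subseteq\mathcal J$ such that*
$$\sum_{J\in\mathcal A,\ J\subseteq J_0}|J|\le M|J_0|\quad\text{for every }J_0\in\mathcal J,\tag{2}$$
$$\mathcal W(P,Q)\le\varepsilon+\frac{CD}n\sum_{J\in\mathcal A}|J|\,\Delta_{I_J}.\tag{3}$$

The family marks the scales at which some component of the state changes from being remembered to being forgotten. Fixed weights cannot know these scales in advance, and this costs exactly one logarithm.

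**Theorem 4.2 (Optimal fixed weights).** *For $0<\varepsilon\le1/500$,*
$$\frac{c\,\varepsilon^2}{D^3\log(D/\varepsilon)\,\log n}\le\tau_{w^*}(\varepsilon)\le\sup_w\tau_w(\varepsilon)\le\frac{C\varepsilon^2}{\log n}.$$
*The supremum includes weights on arbitrary sets of layers.*

**Theorem 4.3 (Thresholds of the standard weights).** *Fix $0<\varepsilon\le1/500$. As $n\to\infty$, the thresholds have the following orders, with constants depending only on $D,\varepsilon,\beta$.*

| Weights on contiguous groups | $\tau_w(\varepsilon)$ |
|---|---|
| Single layers only | $0$ |
| Full trajectory only | $1/n$ |
| Uniform, $w_{a,b}\propto1$ | $(\log n)/n$ |
| Short, $w_{a,b}\propto(b-a+1)^{-1}$ | $1/\log n$ |
| $w_{a,b}\propto(b-a+1)^{-\beta}$, with $0<\beta<3$, $\beta\ne1$ | $n^{-\lvert\beta-1\rvert}$ |

**Remark 4.4.** Adding all shorter groups with uniform weights gains only a logarithm over the full trajectory alone. Short weights do better because they give comparable mass to each dyadic scale. The upper bounds in Theorems 4.2 and 4.3 come from pairs of laws with identical layer marginals.

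**Theorem 4.5 (Matching uniformly in depth).** *Let $P,Q\in\mathcal C$ and $0<\varepsilon<1$. Then $\mathcal L_{\max}\le\mathcal W$, and*
$$\mathcal W\ge\varepsilon\quad\Longrightarrow\quad\mathcal L_{\max}\ge\frac{c\,\varepsilon^2}{D^4\log^2(D/\varepsilon)}.$$
*Thus $\mathcal L_{\max}\to0$ if and only if $\mathcal W\to0$, along any sequence with bounded $D$ and arbitrary depths. The exponent of $\varepsilon$ cannot be lowered.*

**Remark 4.6 (A memory bound is needed).** Let $H$ be a symmetric Hadamard matrix of order $n$. Take centered scalar Gaussian trajectories with covariances $(\mathrm{Id}\pm H/\sqrt n)/2$. These are complementary orthogonal projections, so $\mathcal W=1$. Equation (6) below gives $\mathcal L_I\le1/n$ for every $I$, so no choice of weights helps.

All proofs appear in Appendix A.

## 5 CONCLUSION

Weightings that are equivalent at fixed depth can differ polynomially as the depth grows. For the two classes studied here, short weights achieve the best order available to fixed weights, and the partition loss eliminates the remaining logarithm.

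These are worst case statements about population losses and trajectory transport. They do not cover general nonlinear networks with continuous states, and they do not predict the ranking of the schemes on language model benchmarks. We have not optimized the powers of $D$, and we leave open whether the factors $\log(1/\varepsilon)$ are necessary.

## A PROOFS OF THE MAIN RESULTS

Write $\|\cdot\|_*$ for the trace norm. In the Markov class, let $\mathrm{tv}(t_1,\dots,t_k)$ be the total variation distance between the marginals of $P$ and $Q$ at those layers. Then $\mathrm{tv}(s,t)\le D\delta(s,t)/2$.

For laws $\mu,\nu$ on a product of two finite sets, and any version of the conditional law of $\nu$,
$$\mathbb E_{u\sim\mu}\,\mathrm{TV}\big(\mu(\cdot\mid u),\nu(\cdot\mid u)\big)\le2\,\mathrm{TV}(\mu,\nu).\tag{4}$$
To see this, replace the first marginal of $\nu$ by that of $\mu$ and use the triangle inequality. Applying (4) one transition at a time gives the known subadditivity bound (Ding et al., 2021):
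$$\mathrm{tv}(t_1,\dots,t_k)\le2\sum_{i<k}\mathrm{tv}(t_i,t_{i+1}),\qquad t_1\le\dots\le t_k,\quad k\ge2.\tag{5}$$

### A.1 Proof of Lemma 3.1

**Gaussian class.** Let $\mu,\mu'$ and $S,S'$ be the means and covariances of $X_I/\sqrt{|I|}$ and $Y_I/\sqrt{|I|}$. Then
$$\Delta_I^2=\|S-S'\|_F^2+2\|\mu-\mu'\|^2.$$
For a standard Gaussian vector $\xi$, put $u=\xi^\top S\xi$, $u'=\xi^\top S'\xi$, and $y=\xi^\top(\mu-\mu')$. The Fourier representation of the kernel gives
$$\mathcal L_I=\mathbb E\big[(e^{-u/2}-e^{-u'/2})^2+4e^{-(u+u')/2}\sin^2(y/2)\big].$$

Let $F=(u-u')^2+\sin^2(y/2)$ and $v=\|\mu-\mu'\|^2\le4$. We have
$$\mathbb E(u-u')^2=(\operatorname{tr}(S-S'))^2+2\|S-S'\|_F^2,\qquad \mathbb E\sin^2(y/2)=\tfrac12(1-e^{-v/2})\ge v/10 .$$
Hence $\mathbb EF\ge c\Delta_I^2$. Also $\mathbb E\sin^4(y/2)\le3v^2/16$, and Gaussian hypercontractivity gives $\mathbb Ep^4\le81(\mathbb Ep^2)^2$ for quadratic polynomials $p$. Thus $\mathbb EF^2\le C(\mathbb EF)^2$.

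Since $\Pr(u+u'>K)\le2/K$, Cauchy–Schwarz gives $\mathbb E[F;\,u+u'\le K]\ge\mathbb EF/2$ for a large absolute constant $K$. On this event the integrand of $\mathcal L_I$ is at least $e^{-K}F/4$. This proves the lower bound.

If $\mu=\mu'$, the same formula gives
$$\mathcal L_I\le\tfrac14(\operatorname{tr}(S-S'))^2+\tfrac12\|S-S'\|_F^2.\tag{6}$$
The trace vanishes when the marginals agree.

**Markov class.** Here $K_I=e^{-1}\exp(|I|^{-1}\sum_{\ell\in I}\langle z_\ell,z'_\ell\rangle)$. Expanding the exponential gives
$$\mathcal L_I=e^{-1}\sum_{k\ge1}\frac1{k!\,|I|^k}\sum_{t\in I^k}\|P_{t_1,\dots,t_k}-Q_{t_1,\dots,t_k}\|_2^2 .$$
The term $k=2$ equals $\Delta_I^2/(2e)$. For $k\ge2$, (5) bounds each norm by $2D\sum_{i<j}\delta(t_i,t_j)$, whose mean square is at most $D^2k^4\Delta_I^2$. The term $k=1$ vanishes when the marginals agree. Summing over $k$ finishes the proof. ∎

### A.2 Selecting the scales

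Extend the processes to real depth, constant on each $[\ell,\ell+1)$ and equal to a common deterministic value outside $[0,n)$. Define a space $H_t$ of square integrable random variables as follows.

- In the Gaussian class, realize the two hidden chains independently, and let $H_t$ be the span of their coordinates at depth $t$. Set $H_t=\{0\}$ outside $[0,n)$.
- In the Markov class, let $H_t$ consist of all functions of $X_t$ under $P$.

In both cases $\dim H_t\le q:=2D$. By the Markov property, the orthogonal projections $\Pi_t$ onto $H_t$ satisfy
$$\Pi_s\Pi_u\Pi_t=\Pi_s\Pi_t,\qquad s\le u\le t.\tag{7}$$

For an interval $U$ with endpoints $s\le t$, let $1\ge\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Pi_s\Pi_t$. Set
$$\Lambda_k(U)=-\sum_{i\le k}\log\sigma_i\in[0,\infty],\qquad\chi(U)=\sum_i\sigma_i^2 .$$
Horn (1950) proved that the product of the $k$ largest singular values is submultiplicative. With (7), this gives
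$$\Lambda_k[s,t]\ge\Lambda_k[s,u]+\Lambda_k[u,t].\tag{8}$$
When an interval is enlarged, $\Lambda_k$ cannot decrease, and by (7) $\chi$ cannot increase.

Fix $0<\eta\le1/(100q)$. Let $\Theta=\{\eta,2\eta,4\eta,\dots\}$, stopping at the first value $\theta^*\ge1/\eta$. Define
$$\Phi(U)=\{(k,\theta):1\le k\le q,\ \theta\in\Theta,\ \Lambda_k(U)\le\theta\}.$$
This set can only shrink when $U$ grows. Call $U$ *flat of rank $r$* if $\Phi(U)=\{1,\dots,r\}\times\Theta$, where $0\le r\le q$. Flatness implies
$$r-2\eta\le\sum_{i\le r}\sigma_i^2\le\chi(U)\le r+\eta.\tag{9}$$
The first inequality uses $\sigma^2\ge1+2\log\sigma$. The last uses $\sigma_{r+1}\le e^{\eta-1/\eta}$.

Call $J\in\mathcal J$ *calm* if its level lies strictly between $0$ and $j_*$, and $\Phi(U)=\Phi(3J)$ for every interval $U\subseteq\overline{3J}$ of length at least $|J|/4$. All other intervals are *active*, and they form $\mathcal A$.

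**Lemma A.1.**

*(a) If $J$ is calm, all intervals $U\subseteq\overline{3J}$ of length at least $|J|/4$ are flat of one rank. A calm parent and a calm child have the same rank.*

*(b) The family $\mathcal A$ satisfies (2) with $M=Cq\log(1/\eta)$.*

*Proof.* (a) Suppose $\eta<\Lambda_k(3J)\le\theta^*$. Then $\theta<\Lambda_k(3J)\le2\theta$ for some $\theta\in\Theta$. By (8), one half of $3J$ has $\Lambda_k\le\theta$, which contradicts calmness. So each $\Lambda_k(3J)$ is at most $\eta$ or exceeds $\theta^*$. Since $\Lambda_k$ is nondecreasing in $k$, flatness follows. A calm child of a calm parent is itself flat of both ranks, so the ranks agree.

(b) For $x\in\mathbb R$, the function $F_x(i)=|\Phi([x-2^i,x+2^i])|$ is nonincreasing in $i\in\mathbb Z$ and takes values in $[0,q|\Theta|]$.

Let $J$ be active of level $0<j<j_*$, and let $U$ witness the failure of calmness. For $x$ in the middle half of $U$,
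$$[x-2^{j-4},x+2^{j-4}]\subseteq U\subseteq\overline{3J}\subseteq[x-2^{j+2},x+2^{j+2}].$$
Thus $F_x(j-4)-F_x(j+2)\ge1$ on a set of measure at least $|J|/8$, and
$$|J|\le8\int_{3J}\big(F_x(j-4)-F_x(j+2)\big)\,dx .$$
Sum over such $J\subseteq J_0$. At each level the intervals $3J$ overlap at most three times and lie in $3J_0$. For each $x$, the sum over levels telescopes to at most $6q|\Theta|$. The total is therefore at most $Cq|\Theta||J_0|$. Levels $0$ and $j_*$ add at most $2|J_0|$. ∎

The next two subsections prove, for each class, that
$$n\mathcal W\le C\sum_{J\in\mathcal A}|J|\big(\sqrt\eta+D\Delta_{I_J}\big).\tag{10}$$
Take $\eta=c(\varepsilon/D)^4$ with $c$ small. By Lemma A.1(b), the terms containing $\sqrt\eta$ total at most $n\varepsilon$. Hence (10) implies Theorem 4.1.

### A.3 Proof of Theorem 4.1 for the Gaussian class

Let $\Sigma,\Sigma'$ be the trajectory covariances, so $G=\Sigma-\Sigma'$. Powers & Størmer (1970) proved $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_*$ for positive semidefinite matrices. Driving both trajectories with one standard Gaussian vector therefore gives
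$$n\mathcal W\le\sum_t\|b_t\|^2+\|G\|_* .$$
Every unit interval $J=[t,t+1)$ is active, and $\|b_t\|^2\le2\|b_t\|\le10\Delta_{I_J}$. It remains to bound $\|G\|_*$.

Write $G[U]$ for the principal submatrix on the layers in $U$. Each diagonal block $G_{tt}$ has rank at most $q$. So does every submatrix whose row layers all precede its column layers, because each covariance factors through its hidden state. For these matrices, $\|\cdot\|_*\le\sqrt q\,\|\cdot\|_F$. In particular, if $J$ has halves $J^\pm$, then
$$\|G[J]\|_*\le\|G[J^-]\|_*+\|G[J^+]\|_*+2\sqrt q\,\|G[J]\|_F.\tag{11}$$

Now let $J=[a,b)$ be calm, and let $J_1,\dots,J_k$ be its maximal active subintervals, from left to right. They are consecutive and cover $J\cap[0,n)$. We claim that
$$\|G[J]\|_*\le\sum_i\|G[J_i]\|_*+C\sqrt q\Big(\|G[J]\|_F+\sum_i\|G[3J_i]\|_F\Big)+C\sqrt\eta\,|J|.\tag{12}$$
This crosses any number of calm levels in one step.

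**The remembered part.** By Lemma A.1(a), $J$ and all the $J_i$ are flat of one rank $r$. Let $S\subseteq H_a$ be spanned by the top $r$ left singular vectors of $\Pi_a\Pi_b$. Equations (7) and (9) give
$$\|\Pi_S\Pi_t\|_F^2\ge\|\Pi_S\Pi_b\|_F^2\ge r-2\eta,\qquad a\le t\le b.$$
Each of the $r$ largest squared singular values of $\Pi_S\Pi_t$ is therefore at least $1-2\eta$. With $N_t=H_t\cap S^\perp$, it follows that
$$\|f-\Pi_Sf-\Pi_{N_t}f\|\le\sqrt{2\eta}\,\|f\|,\qquad f\in H_t.\tag{13}$$

**The forgotten part.** For $a\le s\le t\le b$, we have $\Pi_S\Pi_s\Pi_t=\Pi_S\Pi_t$, so $\Pi_sN_t\subseteq N_s$. Let $J_i=[u,v)$, and let $N'_v$ be the orthogonal complement of $N_v$ in $H_v$. Then
$$\|\Pi_u\Pi_{N'_v}\|_F^2\ge\|\Pi_S\Pi_u\Pi_{N'_v}\|_F^2=\|\Pi_S\Pi_v\|_F^2\ge r-2\eta .$$
Subtracting this from $\|\Pi_u\Pi_v\|_F^2\le r+\eta$ gives
$$\|\Pi_u\Pi_{N_v}\|\le\sqrt{3\eta}.\tag{14}$$
Thus the spaces $N_t$ map into one another and contract across each $J_i$.

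**Approximation by low rank.** Define $V_t:\mathbb R^d\to H_t$ by $V_tx=\langle x,X_t-\mathbb EX_t\rangle$. Then $\|V_t\|_F\le1$ and $\Sigma_{st}=V_s^*V_t$. Replace $V_t$ by $\Pi_SV_t+\Pi_{N_t}V_t$. By (13) and $\|A^*B\|_*\le\|A\|_F\|B\|_F$, this changes $\Sigma[J]$ by at most $C\sqrt\eta|J|$ in trace norm.

Every $N_t$ is orthogonal to $S$. The new matrix is therefore a matrix of rank at most $r$ plus the Gram matrix of the operators $\Pi_{N_t}V_t$. For $i'\ge i+2$, use (7) to insert the projections at the endpoints of $J_{i+1},\dots,J_{i'-1}$. By (14), the $(J_i,J_{i'})$ block of this Gram matrix has trace norm at most
$$(3\eta)^{(i'-i-1)/2}\sqrt{|J_i||J_{i'}|}.$$
These bounds sum to at most $C\sqrt\eta|J|$. The same argument applies to $\Sigma'$.

Let $E,E'$ be sets of block indices at distance at least two. We have shown that the submatrix $G_{E,E'}$ is within $C\sqrt\eta|J|$, in trace norm, of a matrix of rank at most $2q$. Its singular values after the first $2q$ sum to at most this error. Cauchy–Schwarz on the first $2q$ gives
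$$\|G_{E,E'}\|_*\le\sqrt{2q}\,\|G[J]\|_F+C\sqrt\eta\,|J|.\tag{15}$$

**Decoupling.** Take independent fair bits $(\gamma_i)_{i\in\mathbb Z}$. Among the indices $1,\dots,k$, set
$$E=\{i:\gamma_{i-1}=\gamma_i=\gamma_{i+1}=1\},\qquad E'=\{i:\gamma_i=0\}.$$
Then $\Pr(i\in E,\ i'\in E')$ equals $1/16$ if $|i-i'|\ge2$, and equals zero otherwise. So the blocks of $G[J]$ with $|i-i'|\ge2$ form the matrix $16\,\mathbb EG_{E,E'}$, with submatrices padded by zeros. Equation (15) bounds its trace norm.

Two adjacent intervals both lie in the triple $3J_i$ of the longer one. The block between them has rank at most $q$, so its trace norm is at most $\sqrt q\,\|G[3J_i]\|_F$. Adding the diagonal blocks proves (12).

**Summation.** Start at the top interval. Apply (11) at active intervals and (12) at calm ones, until only unit intervals remain. Each calm interval encountered has an active parent, to which we charge its terms $\|G[J]\|_F$ and $|J|$. Every active interval is charged a bounded number of times, so
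$$\|G\|_*\le C\sum_{J\in\mathcal A}\big(\sqrt q\,\|G[I_J]\|_F+\sqrt\eta\,|J|\big).$$
Since $\|G[I]\|_F\le|I|\Delta_I$, this proves (10). ∎

### A.4 Proof of Theorem 4.1 for the Markov class

**The coupling.** Choose $\lambda$ uniformly in $[1/2,1]$, and then $x_0$ uniformly in $[0,\lambda2^{j_*}]$. Define nested grids $\Gamma_j=x_0+\lambda2^j\mathbb Z$ for $0\le j\le j_*$. We first condition on these grids.

At most one point of $\Gamma_{j_*}$ lies in $[0,n)$, and we couple the states there maximally. To pass from $\Gamma_j$ to $\Gamma_{j-1}$, consider each cell $[a,b]$, with midpoint $v$. Independently across cells, maximally couple $P(X_v\in\cdot\mid X_a,X_b)$ and $Q(Y_v\in\cdot\mid Y_a,Y_b)$. The Markov property gives each side its correct law. Since $\Gamma_0$ meets every layer, this defines a coupling of $P$ and $Q$.

Fix a real $t\in[0,n)$. Let $B_j$ be the cell of $\Gamma_j$ containing $t$, and let $E_j$ be the event that $X=Y$ at both its endpoints. On $E_0$ we have $X_t=Y_t$, because $t$ shares a layer with an endpoint of $B_0$. For $i\le j$, define
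$$\Xi_{j,i}=\sum_{\substack{u\in\Gamma_j\\|u-t|\le2^{j+1}}}\ \sum_{\substack{v\in\Gamma_i\setminus\{u\}\\|v-t|\le2^{i+1}}}\mathrm{tv}(u,v).$$
Maximal coupling, (4), and (5) give
$$\Pr(E_{j_*}^c)\le\Xi_{j_*,j_*},\qquad\Pr(E_j\setminus E_{j-1})\le4\,\Xi_{j,j-1}.\tag{16}$$

**Crossing calm levels.** Let $J_j\in\mathcal J$ be the interval of level $j$ containing $t$. If $j>i$ and $J_j,\dots,J_{i+1}$ are calm, we claim that
$$\Pr(E_j\setminus E_i)\le C\big(\sqrt\eta+\Xi_{j,i}+\Xi_{i,i}\big).\tag{17}$$

Write $B_j=[a,b]$. Let $v\in(a,b)$ be an endpoint of $B_i$, and put $v^\pm=v\pm\lambda2^i\in[a,b]$. By Lemma A.1(a), the intervals $[a,b]$, $[v^-,v]$, and $[v,v^+]$ are flat of one rank. Since $\chi[a,v]\ge\chi[a,b]$, equation (9) and Pythagoras give
$$3\eta\ge\chi[v^-,v]-\chi[a,v]=\mathbb E\sum_z\frac{\big(P(X_v=z\mid X_{v^-})-P(X_v=z\mid X_a)\big)^2}{P(X_v=z)},$$
where the sum is over states of positive probability. By Cauchy–Schwarz, $P_{a,v^-,v}$ is within $\sqrt{3\eta}/2$ in total variation of $P_{a,v}\,P(x_{v^-}\mid x_a)$. The reversed chain gives the corresponding estimate on the right of $v$.

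Consequently $P_{a,v^-,v,v^+,b}$ is within $\sqrt{3\eta}$ of the law
$$\Psi=P_{a,v,b}\;P(x_{v^-}\mid x_a)\,P(x_{v^+}\mid x_b).$$
By (5), dropping repeated points, the corresponding marginal of $Q$ is within
$$\alpha=\sqrt{3\eta}+2(\Xi_{j,i}+\Xi_{i,i})$$
of $\Psi$. Under $\Psi$, the middle state given the other four has law $\kappa(x_a,x_b)=P(X_v\in\cdot\mid x_a,x_b)$, defined arbitrarily on null pairs. Equation (4) and the Markov property yield
$$\mathbb E\,\mathrm{TV}\Big(\mathrm{Law}\big(Y_v\mid Y_s,\ s\notin(v^-,v^+)\big),\ \kappa(Y_a,Y_b)\Big)\le2\alpha.$$
The same bound holds for $X$.

The point $v$ was inserted as the midpoint of a cell $[a',b']$ with $[v^-,v^+]\subseteq[a',b']\subseteq[a,b]$. By Jensen's inequality, both bounds persist when we condition only on the states at $a,a',b',b$. The resulting conditional laws are exactly those coupled at $v$.

The event $E_j$ is determined before this step, and on it the two values of $\kappa$ agree. Hence $\Pr(E_j,\ X_v\ne Y_v)\le4\alpha$. There are at most two choices of $v$, which proves (17).

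**Charging.** Descend from level $j_*$ to level $0$, using (16) at active levels and (17) on maximal calm runs. In (17), charge $\sqrt\eta+\Xi_{j,i}$ to $J_{j+1}$ and $\Xi_{i,i}$ to $J_i$. Both are active.

This bounds $\Pr(X_t\ne Y_t)$ by a sum over active $J\ni t$. An interval of level $k$ contributes at most $C\sqrt\eta$ and a bounded number of terms $C\,\Xi_{j,i}$, with $j\in\{k-1,k\}$ and $i\le j$. These indices do not depend on the random grids.

**Averaging over grids.** Given $\lambda$, the grid $\Gamma_j$ has intensity at most $2^{1-j}$. Each difference $v-u$ in $\Xi_{j,i}$ equals $m\lambda2^i$ for a nonzero integer $m$. Its density is $2^{1-i}/|m|$ on its support. The values of $|m|$ contributing at a given point lie in an interval $[z,2z]$, so their reciprocals sum to at most $2$. Therefore
$$\mathbb E\,\Xi_{j,i}\le C2^{-j-i}\int_{|u-t|\le2^{j+1}}\int_{|v-t|\le2^{i+1}}\mathrm{tv}(u,v)\,dv\,du .$$

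For a term charged to $J$, this is at most $C\mathcal Mf_J(t)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator and
$$f_J(v)=\frac{\mathbf 1_{5J}(v)}{|J|}\int_{5J}\mathrm{tv}(u,v)\,du .$$
The maximal inequality $\|\mathcal Mf\|_2\le C\|f\|_2$ and Cauchy–Schwarz give
$$\int_J\mathcal Mf_J\le C|J|\Big(\frac1{|5J|^2}\iint_{5J\times5J}\mathrm{tv}^2\Big)^{1/2}\le CD|J|\Delta_{I_J}.$$
For the last step, replace any coordinate outside $[0,n)$ by an independent uniform point of $I_J$. This cannot decrease $\mathrm{tv}$, since the outside states are deterministic, and the resulting pair is uniform on $I_J^2$.

Finally, integrate over $t$ and use $\|X_t-Y_t\|^2=2\cdot\mathbf 1\{X_t\ne Y_t\}$. This proves (10). ∎

### A.5 Proof of Theorem 4.2

**Lower bound.** Suppose $\mathcal W\ge\varepsilon$, and apply Theorem 4.1 with $\varepsilon/2$. Since $\sum_{J\in\mathcal A}|J|\le4Mn$, Cauchy–Schwarz gives
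$$\frac1n\sum_{J\in\mathcal J}|J|\Delta_{I_J}^2\ge\frac{c\,\varepsilon^2}{D^3\log(D/\varepsilon)}.\tag{18}$$
Now use Lemma 3.1 and $\sum_{J\in\mathcal J}|J|\le Cn\log n$.

**Pairs that differ at one scale.** Put $a=500\varepsilon\le1$, and fix an integer $1\le T\le n/2$. We construct $P$ with $\rho=e^{-1/T}$ and $Q$ with $\rho=e^{-2/T}$.

- In the Gaussian class, take the centered scalar autoregression $U$ with covariance $a\rho^{|s-t|}$.
- In the Markov class, remain in state 3 throughout with probability $1-a$. Otherwise run the stationary chain on states 1 and 2 with flip probability $(1-\rho)/2$. Let $U$ be the first coordinate minus the second, so its covariance is again $a\rho^{|s-t|}$.

Both pairs have memory at most three and identical marginals. With $h=|s-t|$,
$$\delta(s,t)\le a(e^{-h/T}-e^{-2h/T})\le a\,\frac hT\,e^{-h/T}.\tag{19}$$

The seminorm $\big(n^{-1}\sum_{s<n-T}\mathbb E(U_{s+T}-U_s)^2\big)^{1/2}$ equals $\sqrt{2a(1-T/n)(1-\rho^T)}$. By Minkowski's inequality, its two values differ by at most $2\sqrt{2\mathcal W}$. Hence
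$$\mathcal W\ge\frac a8\Big(\sqrt{1-e^{-2}}-\sqrt{1-e^{-1}}\Big)^2\ge\varepsilon .$$

**Upper bound.** Let $T$ range over the $\lfloor\log_2n\rfloor$ powers of two in $[1,n/2]$. By (19), $\sum_T\delta(s,t)^2\le Ca^2$ for all $s,t$. Lemma 3.1, with $D=3$, gives $\sum_T\mathcal L_w\le Ca^2$ for arbitrary weights on arbitrary sets. Some $T$ therefore has $\mathcal L_w\le C\varepsilon^2/\log n$. ∎

### A.6 Proof of Theorem 4.3

Constants here may depend on $D,\varepsilon,\beta$. Write the power weights as $w_I=|I|^{-\beta}/Z$, including $\beta=0$ and $\beta=1$. Then $Z$ has order $n^{2-\beta}$, $n\log n$, or $n$, according as $\beta<1$, $\beta=1$, or $\beta>1$.

**Upper bounds.** The pairs in Appendix A.5 have zero marginal loss. For contiguous $I$, equation (19) and Lemma 3.1 give
$$\mathcal L_I\le C\min\{|I|^2/T^2,\ T/|I|\}.$$
Taking $T=1$ gives $C/n$ for the full trajectory, and $CnZ^{-1}\sum_{m\le n}m^{-\beta-1}$ for $0\le\beta<1$. Taking $T=\lfloor n/2\rfloor$ gives $Cn^{-2}\sum_{m\le n}m^{2-\beta}$ for $1<\beta<3$. These sums have the stated orders. Theorem 4.2 covers $\beta=1$.

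**Lower bounds.** Suppose $\mathcal W\ge\varepsilon$, and delete $\lfloor\varepsilon n/16\rfloor$ layers from each end. Any coupling of the remaining layers extends to the full laws, and each deleted layer costs at most $4$. The restricted laws therefore have error at least $\varepsilon/2$. They also remain in the same class, so (18) applies to them.

A pair $s,t$ lies in at most five groups $I_J$ per level, and only when $5|J|\ge|s-t|+1$. Together with (1), this gives
$$\sum_{s,t\text{ retained}}\frac{\delta(s,t)^2}{n(|s-t|+1)}\ge c.\tag{20}$$
By Lemma 3.1,
$$\mathcal L_w\ge c\sum_{s,t}\omega(s,t)\delta(s,t)^2,\qquad\omega(s,t)=\sum_{I\ni s,t}\frac{w_I}{|I|^2}.$$
In view of (20), it suffices to bound $nh\,\omega(s,t)$ from below for retained $s\le t$, where now $h=t-s+1$.

For the full trajectory, $nh\omega\ge1/n$. For power weights, put $\kappa=\varepsilon/32$. When $n$ is large, the group from $s$ to $t$ can be extended by up to $\kappa n$ layers on each side. Extensions by at most $\kappa h$ give at least $\kappa^2h^2$ groups with lengths in $[h,3h]$. Thus
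$$nh\,\omega(s,t)\ge c\,nh^{1-\beta}/Z .$$
Minimizing over $1\le h\le n$ proves every case with $\beta>0$. The same bound handles $\beta=0$ when $h>\sqrt n$. For $\beta=0$ and $h\le\sqrt n$, counting extensions by a total of $k$ layers gives
$$\omega(s,t)\ge\frac1Z\sum_{0\le k\le\kappa n}\frac{k+1}{(h+k)^2}\ge\frac{c\log n}{n^2}.$$
This completes the table. ∎

### A.7 Proof of Theorem 4.5

For any coupling, Jensen's inequality in the feature space gives
$$\mathcal L_I\le2\,\mathbb E[1-K_I(X,Y)]\le\frac1{|I|}\sum_{\ell\in I}\mathbb E\|X_\ell-Y_\ell\|^2 .$$
Summing over a partition proves $\mathcal L_{\max}\le\mathcal W$.

For $y>0$, let $U_y$ be the union of the contiguous groups with $\mathcal L_I>y^2$. A minimal cover of $U_y$ by such groups splits into two families of disjoint intervals. Each family extends to a partition, so
$$|U_y|\le n\min\{1,\ 2\mathcal L_{\max}/y^2\}.$$

Take $\mathcal A$ from Theorem 4.1 with accuracy $\varepsilon/2$. The maximal intervals $J\in\mathcal A$ with $\mathcal L_{I_J}>y^2$ are disjoint. At most one extends beyond $n$, and by (1) its length is at most $4|U_y|$. The others lie in $U_y$. Applying (2) to each of them gives
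$$\sum_{J\in\mathcal A}|J|\sqrt{\mathcal L_{I_J}}=\int_0^\infty\sum_{\substack{J\in\mathcal A\\\mathcal L_{I_J}>y^2}}|J|\,dy\le5M\int_0^\infty|U_y|\,dy\le CMn\sqrt{\mathcal L_{\max}} .$$
Equation (3) and Lemma 3.1 now yield $\mathcal W\le\varepsilon/2+CDM\sqrt{\mathcal L_{\max}}$, which is the stated bound.

The pairs in Appendix A.5 have $\mathcal W\ge\varepsilon$ and $\mathcal L_I\le C\varepsilon^2$ for every $I$. The exponent is therefore optimal. ∎

## B RELATED WORK AND SOURCES OF THE METHOD

**Local losses for joint laws.** The closest quantitative results we know are the subadditivity inequalities of Daskalakis & Pan (2017) and Ding et al. (2021). On a chain, they bound a global divergence by a sum over adjacent pairs, so their guarantees for an averaged loss weaken polynomially with depth. Theorem 4.1 targets the error per layer and uses groups at selected scales, which makes its constants independent of depth.

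**Inverse inequalities for MMD.** Gaussian MMD admits no Hölder bound for Wasserstein distance over all laws on a ball (Vayer & Gribonval, 2023; see also Pegoraro, 2026). Vayer & Gribonval recover such bounds by restricting the model class. We follow that principle for classes whose dimension grows with depth.

**Transport between processes.** The error $\mathcal W$ is a finite horizon version of the distances of Ornstein (1974) and Gray et al. (1975). Ornstein's theory of finitely determined processes concerns a fixed stationary law, with a modulus that depends on that law. Marton (1996) bounds transport by relative entropy under a contraction condition. The bounds here are uniform over inhomogeneous laws, including chains that never mix.

**Techniques.** Separating remembered from forgotten information has antecedents in Blackwell's (1945) study of inhomogeneous chains. Compressing a long product into a bounded number of levels recalls Simon's (1990) factorization forests. The packing condition (2) and the form of (3) follow corona decompositions and sparse domination in harmonic analysis (David & Semmes, 1993; Lerner, 2013). Appendix A.3 uses the standard low rank structure of state space models (Dewilde & van der Veen, 1998) and random subset decoupling (Bourgain & Tzafriri, 1987). The coupling in Appendix A.4 adapts Lévy's midpoint construction of Brownian motion.
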